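# Perishable Inventory Systems: A Short Proof of the Regret Bound for the Cycle-Update Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chao, and Shi (2018) showed that their cycle-update policy learns the best base-stock level of a perishable inventory system from censored demand with regret $O(\sqrt T)$. Their proof uses two linear programming arguments, a perturbation analysis, and a bridging policy. We prove the same theorem, for the same algorithm and with the same constant, without any of these. The key observation is that, for a product with lifetime $m$, the algorithm's outdating counter advances exactly once in every $m$-period window that ends with outdating. A two-case induction then bounds the regret by the linear expression that gradient descent controls. The same inequality also yields their convexity theorem and their logarithmic regret bound.

*Key words:* perishable inventory, base-stock policy, censored demand, regret, sample-path analysis

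## 1. Introduction

A grocer or a blood bank must order stock that expires, often knowing nothing about demand beyond past sales. Learning is hard to analyze here because the waste in a period depends on the ages of the units on hand. Two policies facing the same demands hold stock of different ages, so their costs do not compare period by period. We show that they compare easily over windows of one product lifetime.

### 1.1. Model, Benchmark, and Objective

We work in the model of Zhang, Chao, and Shi (2018), hereafter ZCS. It has a fixed lifetime, zero lead time, first-in-first-out (FIFO) issuing, and lost sales. The benchmark is the best base-stock policy for the true demand distribution. The main result of ZCS, their Theorem 2, bounds the expected regret of their cycle-update policy (CUP) by a constant times $\sqrt T$. Our objective is a simpler, self-contained proof of that result.

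### 1.2. Main Results and Contributions

**A short proof of the regret bound.** Theorem 1 below is the theorem of ZCS. The final gradient descent calculation is standard, and ours is essentially theirs. The simplification is in the three steps that precede it.

(a) ZCS prove that total cost is convex in the base-stock level by passing to a backlogging system and transforming the optimal solutions of a linear program. We use only the convexity of the one-period holding and lost-sales cost.

(b) ZCS validate their gradient subroutine by following an infinitesimal amount of extra stock through the system, treating nondifferentiable points separately. We use one counting identity (Lemma 2), which holds on every demand path.

(c) ZCS handle the benchmark's aged stock with a bridging policy, justified by a second linear programming argument. We compare CUP with the benchmark directly (Proposition 1).

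**Consequences.** Proposition 1 also gives the other two theorems of ZCS: convexity (Remark 2) and logarithmic regret (Theorem 2). The latter no longer needs renewal theory or a comparison with the regret over a stretched horizon.

### 1.3. Relevant Literature

**Perishable inventory systems.** Sample-path recursions and outdating bounds for constant base-stock levels are classical; see Cohen (1976), Chazan and Gal (1977), and Cooper (2001), and more recently Bu et al. (2023). Lemma 1 is a form of the outdating recursion from this literature. We derive it for completeness and claim no novelty for it. The induction in Proposition 1 has the shape of the textbook recursion for weighted interval scheduling (Kleinberg and Tardos (2006)).

**Nonparametric algorithms for inventory models.** Huh and Rusmevichientong (2009) applied online gradient descent to inventory control with censored demand. The telescoping estimates we use are due to Zinkevich (2003) and Hazan et al. (2007). The algorithm, its stockout cycles, and the geometric bound on their lengths are due to ZCS.

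Hihat et al. (2023) and Pineci and Xu (2026) analyze general online inventory problems whose dynamics allow perishing. Their losses do not depend on the inventory state, so their results do not cover the age-dependent outdating cost studied here. To our knowledge, the proof in ZCS is the only earlier proof of Theorem 1, and Lemma 2 and the direct proof of Proposition 1 are new.

### 1.4. General Notation

Write $a^+=\max(a,0)$, $\mathbb 1(\cdot)$ for an indicator, and $\mathbf P_I$ for the projection onto an interval $I$. For $t\ge m$, the *window* ending at $t$ is $W_t=\{t-m+1,\dots,t\}$. For any sequence $(v_r)$, put $v(W_t)=\sum_{r\in W_t}v_r$.

## 2. Perishable Inventory Systems with Censored Demand

The demands $d_1,d_2,\dots$ are i.i.d., nonnegative, and continuously distributed. The lifetime is $m\ge1$. The unit holding, lost-sales, and outdating costs are $h,p,\theta\ge0$.

**System dynamics.** Let $x_{t,i}$ be the stock in period $t$, after ordering, that has at most $i$ periods of life left. The firm chooses the total $y_t=x_{t,m}$ and observes the sales $\min(d_t,y_t)$. The system starts empty, so $x_{1,i}=0$ for $i<m$. Under FIFO, the outdated quantity $o_t$ and the next state are

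$$o_t=(x_{t,1}-d_t)^+,\qquad x_{t+1,i}=(x_{t,i+1}-d_t-o_t)^+\quad(1\le i<m).\tag{1}$$

The cost of period $t$ is

$$C_t=\ell_t(y_t)+\theta o_t,\qquad\text{where}\quad \ell_t(y)=h(y-d_t)^++p(d_t-y)^+.\tag{2}$$

**Cyclic and base-stock policies.** Period $t$ is a *stockout* if $d_t\ge y_t$. Cutting time after each stockout divides it into *cycles*. Call a policy *cyclic* if $y_t$ is constant on each cycle. Such levels are always attainable, because at most $(y_t-d_t)^+$ is carried over.

The base-stock policy $\pi(S)$ has $y_t=S$ for all $t$, and we mark its quantities with a superscript $S$. Let $S^*$ be a level that minimizes its long-run average expected cost.

## 3. Outdating under Base-Stock Policies

Everything on hand at the start of a window is sold or discarded by its end. If some of that stock is discarded in the last period, then by FIFO it has served all the demand in the window. The next lemma records these two facts.

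**Lemma 1.** *The following hold on every demand path.*

*(a) For all $S\ge0$ and $t\ge m$, we have $o^S(W_t)\ge S-d(W_t)$.*

*(b) Under a cyclic policy, if $o_t>0$, then $t\ge m$, the window $W_t$ lies in one cycle, and $o(W_t)=y_t-d(W_t)$.*

## 4. Nonparametric Algorithm: Cycle-Update Policy (CUP)

We restate the assumption and the algorithm of ZCS in our notation.

**Assumption 1.** *The firm knows a number $\bar S<\infty$ with $S^*\le\bar S$ and $\mu:=\mathbb P(d_1\ge\bar S)>0$.*

### 4.1. The Update Rule

CUP is the cyclic policy that uses level $S_k$ in its $k$-th cycle. It starts from any $S_1\in[0,\bar S]$ and sets

$$S_{k+1}=\mathbf P_{[0,\bar S]}\Big(S_k-\eta_k\big[h(L_k-1)-p+\theta n_k\big]\Big),\qquad \eta_k=\gamma/\sqrt k.\tag{3}$$

Here $\gamma>0$ is a constant, $L_k$ is the length of cycle $k$, and $n_k$ is the count defined in §4.2.

**Remark 1.** ZCS define cycles by stockouts, as we do, and their pseudocode detects a stockout by the test $x_{t+1,m-1}=0$. For $m\ge2$ the two agree whenever all demands are positive, hence almost surely. Indeed, $x_{t+1,m-1}=(y_t-\max(d_t,x_{t,1}))^+$. Also $x_{t,1}<y_t$ whenever $y_t>0$, since the stock carried into period $t$ is either zero or at most $y_t-d_{t-1}$. For $m=1$ there is no carried stock to test, and the stockout definition applies.

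### 4.2. The Outdating Counter

The subroutine in §4.2 of ZCS maintains a unit vector in $\mathbb R^m$. We record only the position $i_t\in\{1,\dots,m\}$ of its nonzero entry and call it the *marker*. Put

$$c_t=\mathbb 1(o_t>0\text{ and }i_t=1).$$

Then $n_k$ is the sum of $c_t$ over cycle $k$. The marker equals $m$ in the first period of a cycle. When $t$ and $t+1$ are in the same cycle,

$$i_{t+1}=\begin{cases}m&\text{if }o_t>0\text{ and }i_t=1,\\ i_t-1&\text{if }o_t>0\text{ and }i_t>1,\\ \max(i_t-1,\,j_{t+1})&\text{if }o_t=0,\end{cases}\tag{4}$$

where $j_{t+1}=\min\{j:x_{t+1,j}>0\}$. This minimum exists because $y_{t+1}=y_t>d_t\ge0$.

These definitions apply to any cyclic policy. We need only one property of them.

**Lemma 2.** *Under a cyclic policy, if $o_t>0$, then $c(W_t)=1$.*

So the subroutine follows a simple rule: *count an outdating period unless one of the preceding $m-1$ periods was counted.*

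Finally, define

$$g_t=h\,\mathbb 1(d_t<y_t)-p\,\mathbb 1(d_t\ge y_t)+\theta c_t.\tag{5}$$

The bracket in (3) is the sum of $g_t$ over cycle $k$. Moreover, $|g_t|\le B:=\max(h+\theta,p)$.

## 5. Performance Analysis of CUP

The regret of CUP is $\mathcal R_T=\sum_{t=1}^T(C_t-C_t^{S^*})$. Put $M=B^2(2-\mu)/\mu^2$.

**Theorem 1 (ZCS, Theorem 2).** *Under Assumption 1, for every $\gamma>0$ and $T\ge1$,*

$$\mathbb E[\mathcal R_T]\le\Big(\frac{\bar S^2}{2\gamma}+\gamma M\Big)\sqrt T.$$

This is the constant obtained in their equation (EC.22). Choosing $\gamma=\bar S/\sqrt{2M}$ gives $B\bar S\sqrt{4-2\mu}/\mu$, as in their Remark 3.

### 5.1. A Direct Comparison with the Benchmark

In a period without outdating, CUP wastes no more than $\pi(S)$. Over a window that ends with outdating, its excess waste is at most $y_t-S$ by Lemma 1, and its counter advances exactly once by Lemma 2. Working backward from $T$ splits the horizon into periods and windows of these two kinds, which gives the following inequality.

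**Proposition 1.** *For every cyclic policy, demand path, $S\ge0$, and $T\ge1$,*

$$\sum_{t=1}^T(o_t-o_t^S)\le\sum_{t=1}^Tc_t(y_t-S),\tag{6}$$

*and consequently*

$$\sum_{t=1}^T(C_t-C_t^S)\le\sum_{t=1}^Tg_t(y_t-S).\tag{7}$$

Theorem 1 follows because (3) is projected gradient descent on the right side of (7).

**Remark 2.** Let $F(S)=\sum_{t\le T}C_t^S$. Applied to the cyclic policy $\pi(y)$, inequality (7) reads $F(S)\ge F(y)+(S-y)\sum_{t\le T}g_t$, with a slope that does not depend on $S$. Thus $F$ has a supporting line at every $y\ge0$ and is convex, which is Theorem 1 of ZCS. Applied to a single cycle, which starts empty, (6) is their Proposition 2. Neither consequence is used in our proofs.

## 6. Strongly Convex Extension

**Assumption 2.** *In addition to Assumption 1, the firm knows $\lambda>0$ and $\underline S\in[0,\bar S)$ such that $\underline S\le S^*$ and the demand has a density of at least $\lambda$ on $[\underline S,\bar S]$.*

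**Theorem 2 (ZCS, Theorem 3).** *Let Assumption 2 hold, with $\alpha:=\lambda(h+p)>0$. Run CUP with projection onto $[\underline S,\bar S]$ and step sizes $\eta_k=1/(\alpha k)$. Then for every $T\ge1$,*

$$\mathbb E[\mathcal R_T]\le\frac{\alpha\bar S^2}{2}+\frac{M}{2\alpha}(1+\log T).$$

For $T\ge2$ this is at most a constant times $\log T$, the form stated by ZCS. That form must exclude $T=1$, where the logarithm vanishes.

## 7. Concluding Remarks

The proof of Theorem 1 uses probability only to bound the second moments of the cycle lengths. Its pathwise bound is the same for every comparison level in $[0,\bar S]$, so the theorem also holds against the best such level chosen in hindsight. Both FIFO issuing and zero lead time enter through Lemma 1, and we make no claim about systems without them.

---

## Electronic Companion

### Proof of Lemma 1

Under any policy, (1) gives $o_t\le x_{t,1}$ and $x_{r+1,i}\le x_{r,i+1}$. Hence

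$$o_t\le x_{r,\,t-r+1}\qquad\text{for }\max(1,t-m+1)\le r\le t.\tag{EC.1}$$

Taking $r=1$ shows that $o_t=0$ for $t<m$.

For $t\ge m$, let $s=t-m+1$. Iterate (1) starting from $x_{s,m}=y_s$, using $(a^+-b)^+=(a-b)^+$ for $b\ge0$. This gives

$$o_t=\Big(y_s-d(W_t)-\sum_{r=s}^{t-1}o_r\Big)^+.\tag{EC.2}$$

Thus $o(W_t)\ge y_s-d(W_t)$, with equality if $o_t>0$. For the policy $\pi(S)$, this inequality is (a).

If $o_t>0$, then (EC.2) also gives $d_r<y_s$ for every $r\in W_t$. So, successively for $r=s,\dots,t$, a cyclic policy has $y_r=y_s$ and no stockout in period $r$. This proves (b). **Q.E.D.**

### Proof of Lemma 2

By Lemma 1(b), $W_t=\{s,\dots,t\}$ lies in one cycle, so (4) governs every step within it. After a count the marker is reset to $m$, and it never falls by more than one per period. Counts are therefore at least $m$ periods apart, and $c(W_t)\le1$.

It remains to show that $c_t=1$ if $c_r=0$ for all $s\le r<t$. In that case we claim that $i_r\le t-r+1$ for all $r\in W_t$. This holds at $r=s$ because $i_s\le m$. Suppose it holds at some $r<t$. By (EC.1), $x_{r+1,t-r}\ge o_t>0$, so $j_{r+1}\le t-r$. Since $c_r=0$, rule (4) gives

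$$i_{r+1}\le\max(i_r-1,\,j_{r+1})\le t-r.$$

This proves the claim. In particular $i_t=1$, so $c_t=1$. **Q.E.D.**

### Proof of Proposition 1

Let $Z_t=\sum_{r=1}^t\big[o_r-o_r^S-c_r(y_r-S)\big]$, with $Z_0=0$.

If $o_t=0$, then $c_t=0$, and so $Z_t\le Z_{t-1}$.

If $o_t>0$, then Lemmas 1 and 2 show that $t\ge m$, that $y_r=y_t$ on $W_t$, and that

$$Z_t-Z_{t-m}=o(W_t)-o^S(W_t)-(y_t-S)\le\big(y_t-d(W_t)\big)-\big(S-d(W_t)\big)-(y_t-S)=0.$$

By induction $Z_T\le0$, which is (6).

The function $\ell_t$ is convex, and its left derivative at $y_t$ is $g_t-\theta c_t$. Therefore

$$\ell_t(y_t)-\ell_t(S)\le(g_t-\theta c_t)(y_t-S).\tag{EC.3}$$

Summing over $t$ and adding $\theta$ times (6) gives (7). **Q.E.D.**

### Proof of Theorem 1

Let CUP run indefinitely. Given the history before cycle $k$, the length $L_k$ is geometric with success probability $q=\mathbb P(d\ge S_k)\ge\mu$, where $d$ is an independent demand. Its conditional second moment is $(2-q)/q^2\le(2-\mu)/\mu^2$. Hence $B^2\,\mathbb E[L_k^2]\le M$ for every $k$.

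Let $N\le T$ be the number of cycles that begin by period $T$. For $k\le N$, let $G_k$ be the sum of $g_t$ over the periods $t\le T$ of cycle $k$, so that $|G_k|\le BL_k$. Put $a_k=(S_k-S^*)^2$ for $k\le N$, and put $a_{N+1}=0$. Then for all $k\le N$,

$$a_{k+1}\le(S_k-\eta_kG_k-S^*)^2=a_k-2\eta_kG_k(S_k-S^*)+\eta_k^2G_k^2.$$

For $k<N$ this holds because the projection in (3) does not increase the distance to $S^*$. For $k=N$ it is trivial. Divide by $2\eta_k$ and sum, with the convention $1/\eta_0=0$:

$$\sum_{t=1}^Tg_t(y_t-S^*)=\sum_{k=1}^NG_k(S_k-S^*)\le\frac12\sum_{k=1}^N\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)a_k+\frac{B^2}2\sum_{k=1}^T\eta_kL_k^2.\tag{EC.4}$$

By (7), the left side is at least $\mathcal R_T$. Since $a_k\le\bar S^2$ and $\eta_k$ decreases, the first term on the right is at most $\bar S^2/(2\eta_N)\le\bar S^2\sqrt T/(2\gamma)$. The second has expectation at most $\frac M2\sum_{k\le T}\gamma/\sqrt k\le\gamma M\sqrt T$. **Q.E.D.**

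### Proof of Theorem 2

Let $\beta_t\ge0$ be the right side of (EC.3) minus its left side, at $S=S^*$. Keeping this slack in the derivation of (7) gives

$$\mathcal R_T\le\sum_{t=1}^Tg_t(y_t-S^*)-\sum_{t=1}^T\beta_t.$$

By (2), $\beta_t=(h+p)|d_t-S^*|$ whenever $d_t$ lies strictly between $y_t$ and $S^*$.

Let $A_t$ be the event that period $t$ begins a cycle other than the first. Both $A_t$ and $y_t$ are determined by $d_1,\dots,d_{t-1}$, and $y_t\in[\underline S,\bar S]$ on $A_t$. Integrating the density bound between $y_t$ and $S^*$ gives

$$\mathbb E[\beta_t\mid d_1,\dots,d_{t-1}]\ge\frac\alpha2(y_t-S^*)^2\,\mathbb 1(A_t).$$

With $N$ and $a_k$ as in the preceding proof, it follows that $\mathbb E\sum_{t\le T}\beta_t\ge\frac\alpha2\,\mathbb E\sum_{k=2}^Na_k$.

Inequality (EC.4) and the bound on $\mathbb E[L_k^2]$ remain valid, because $S^*\in[\underline S,\bar S]$ and $S_k\le\bar S$. The first term on the right of (EC.4) now equals $\frac\alpha2\sum_{k=1}^Na_k$. Taking expectations and subtracting, we obtain

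$$\mathbb E[\mathcal R_T]\le\frac\alpha2a_1+\frac M{2\alpha}\sum_{k=1}^T\frac1k\le\frac{\alpha\bar S^2}2+\frac M{2\alpha}(1+\log T).$$

**Q.E.D.**
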